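\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{fullpage}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{How Many Learners Does a Weighted Ensemble Need?}\\
\large Exact Compression and a Sharp Threshold for Pinsker's Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone weights on an ordered dictionary have been proposed as an improvement
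on uniform averaging. For dictionaries of nested least squares fits, we ask how
many fits such an ensemble needs if the fitted subspaces may be chosen afresh,
without looking at the responses.

Let decreasing weights on the models $0,\dots,M$ have mean index $\bar m$. We
prove that the ensemble is identical to a uniform average of $K$ least squares
fits if and only if $K\bar m$ is an integer and $K\bar m\ge M$. When the new
fits may carry unequal weights, we determine the smallest number up to a
universal factor, for every monotone weighting law.

It follows that a fixed number of fits can be asymptotically minimax with the
exact constant. Over a Sobolev ellipsoid of smoothness $t$ in dimension $d$, put
$\gamma=\max(t/d,d/t)$. A uniform average of $K$ fits can attain Pinsker's
constant if and only if $K\ge1+\gamma$. With unequal weights the smallest number
is $\log_2(1+\gamma)$, up to a universal additive constant. No fixed number of
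nested fits attains it.
\end{abstract}

% ============================================================
\section{Introduction: From Weighting Laws to Ensemble Size}

Ensembles can be useful even when their members are stable.
\citet{fokoue2025} develops this point for dictionaries ordered by complexity,
such as polynomial regressions of increasing degree. He proposes a space of
monotone weights, compares geometric, Fibonacci and heavy-tailed laws with
uniform averaging, and draws an analogy with Pinsker's minimax theory. For
nested least squares fits the mechanism is well understood: the tail sums of the
weights are the shrinkage factors of a spectral filter
\citep{hansen2007,peng2023}.

These comparisons keep the dictionary fixed. A filter with many distinct
shrinkage factors then requires many learners. But one estimator can be written
as an ensemble in several ways, which raises the question studied here:

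\begin{quote}
\emph{How many least squares fits does it take to reproduce a monotonically
weighted ensemble, and how much is saved by weighting them unequally?}
\end{quote}

The number can be very small. Give equal weights to the polynomial fits of
degrees $0,\dots,M$, and let $\phi_0,\dots,\phi_M$ be the orthonormal
polynomials of the design. The ensemble shrinks the coefficient of $\phi_k$ by
$s_k=1-k/(M+1)$. For even $M$, consider the two models
\begin{equation}\label{eq:fejer}
\operatorname{span}\Big(\{\phi_0\}\cup
\big\{\sqrt{s_k}\,\phi_k\pm\sqrt{1-s_k}\,\phi_{M+1-k}:1\le k\le M/2\big\}\Big),
\end{equation}
one for each sign. When their hat matrices are averaged, the cross terms cancel
and the same filter results. Two fits have replaced $M+1$. This construction
depends on the symmetry $s_k+s_{M+1-k}=1$, which no other monotone law has.

In general the question is how to write a matrix as a combination of orthogonal
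projections. \citet{fillmore1969} showed that a positive semidefinite matrix is
a sum of projections exactly when its trace is an integer at least equal to its
rank. This gives no sharp count of the summands. \citet{choiwu1990} showed that
every positive contraction in dimension $M$ is a convex combination of
$\lfloor\log_2M\rfloor+2$ projections, and that this is sharp in the worst case.
Sums of a given number of projections are understood for scalar matrices
\citep{krs2002,casazza2011,blr2015}. For other spectra, the solution of Horn's
problem \citep{klyachko1998,knutsontao1999} decides each instance through a
recursively defined list of inequalities, which grows rapidly with the
dimension. In statistics, \citet{cuiyang2026} show that averaging non-nested
least squares fits can improve on nested averaging. To our knowledge, the number
of fits needed to reproduce a given weighting law, or to attain the exact
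minimax constant of \citet{pinsker1980}, has not been determined.

\subsection*{Contributions}

\begin{enumerate}
\item We characterize exactly when a monotonically weighted ensemble is a
uniform average of $K$ fits (Theorem~\ref{thm:uniform}). For these spectra,
Fillmore's trace condition is the only obstruction.
\item We determine the smallest number of unequally weighted fits up to a
universal factor (Theorem~\ref{thm:weighted}). The formula is dimension-free and
has the right order for each individual law, whereas the Choi--Wu bound is sharp
only in the worst case.
\item We find the number of fits needed to attain Pinsker's constant, exactly
for uniform weights and up to an additive constant for general weights
(Theorem~\ref{thm:pinsker}).
\end{enumerate}

\subsection*{Organization of the Paper}

Section~\ref{sec:setup} gives the definitions, and Section~\ref{sec:tools}
develops the decompositions used in the proofs. Section~\ref{sec:main} proves
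the two compression theorems. Section~\ref{sec:pinsker} derives the minimax
thresholds, and Section~\ref{sec:examples} treats the standard weighting
families.

% ============================================================
\section{The Size of an Ensemble: Definitions and Assumptions}
\label{sec:setup}

Matrices are real, projections are orthogonal, and the zero projection is
allowed. Eigenvalues $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ are counted with
multiplicity, and are extended by zeros when $S\succeq0$. Monotonicity is meant
in the weak sense. The letter $C$ denotes a universal constant that may change
from line to line.

\subsection{Ordered Dictionaries of Least Squares Fits}

Fix $n$ design points and function spaces $V_0\subset\cdots\subset V_M$, with
$M\ge1$. Let $h_m$ be the least squares fit on $V_m$, with hat matrix $\Pi_m$.
The ensemble $\hat f_w=\sum_{m=0}^Mw_mh_m$ has hat matrix $S_w=\sum_mw_m\Pi_m$.
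Put
\[
s_k=\sum_{m\ge k}w_m\quad(1\le k\le M),
\qquad
\bar m=\sum_{m=0}^Mm\,w_m=\sum_{k=1}^Ms_k .
\]

\subsection{Standing Assumptions}

\begin{description}
\item[(A1) Ordered Complexity.] We have $\dim V_m=\dim V_0+m$, and a function in
$V_M$ is determined by its values at the design points.
\item[(A2) Monotone Weights.] We have $w_0\ge w_1\ge\cdots\ge w_M>0$ and
$\sum_mw_m=1$.
\end{description}

Assumption (A2) describes the monotone weighting space of \citet{fokoue2025},
with learners of weight zero deleted.

\subsection{Ensemble Size}

A \emph{fit} is a least squares estimator on a subspace that may depend on the
design and on $w$, but not on the responses.

\begin{definition}[Ensemble Size]
For $0\preceq S\preceq I$, let $\kappa(S)$ be the smallest $K$ such that
$S=\sum_{i=1}^Kv_iP_i$, with projections $P_i$ and weights $v_i>0$ summing to
one.
\end{definition}

In such a representation, each $P_i$ vanishes on $\ker S$ and is the identity on
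$\ker(I-S)$. For $S=S_w$, its range therefore lies between $V_0$ and $V_M$. By
(A1), equality of hat matrices then gives equality of the fitted functions at
every input and for every response vector.

We may thus work on $V_M\ominus V_0\cong\R^M$ in the Gram--Schmidt basis. There
$\Pi_m$ projects onto the first $m$ coordinates, and
\[
S_w=\diag(s_1,\dots,s_M),\qquad \tr S_w=\bar m,\qquad \rank S_w=M .
\]

We use three rules for $\kappa$. For $t_j\ge0$ with $\sum_jt_j\le1$,
\begin{equation}\label{eq:rules}
\kappa(I-S)=\kappa(S),\qquad
\kappa\Big(\sum_jt_jS_j\Big)\le1+\sum_j\kappa(S_j),\qquad
\kappa\Big(\bigoplus_jS_j\Big)\le\sum_j\kappa(S_j).
\end{equation}
The first two are immediate. For the third, write $S_j=\int_0^1P_j(u)\,du$,
where $P_j$ is a projection-valued step function with $\kappa(S_j)$ steps, and
integrate $\bigoplus_jP_j(u)$.

After the basis is reversed, $I-S_w$ is the hat matrix for the reversed weights
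$(w_M,\dots,w_0)$. Replacing each $P_i$ by $I-P_i$ therefore transfers all our
results to increasing weights, such as Fibonacci weights. In particular,
$\bar m$ is then replaced by $M-\bar m$.

\begin{definition}[Spectral Scales]
Let $S\succeq0$ have rank $D\ge1$. A \emph{chain} for $S$ is a sequence
$1\le k_1<\cdots<k_L\le D$ such that
\[
k_{j+1}\ge2k_j
\quad\text{and}\quad
\lambda_{k_{j+1}}(S)\le\tfrac12\lambda_{k_j}(S)
\qquad(1\le j<L).
\]
Let $L(S)$ be the greatest length of a chain, and let
$\Lambda(S)=\max_kk\lambda_k(S)$.
\end{definition}

% ============================================================
\section{Decomposing a Smoother into Projections}
\label{sec:tools}

\subsection{Equal Weights}

We rely on two published theorems. A law on the nonnegative integers is called
\emph{decreasing} if its mass function is decreasing.

\begin{description}
\item[(H) Convexity in Horn's problem.] The triples
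$(\lambda(A),\lambda(B),\lambda(A+B))$ of ordered spectra, for real symmetric
$A,B$ of a given size, form a convex cone. This follows from the work of
\citet{klyachko1998} and \citet{knutsontao1999}; see
\citet[Theorems~1 and~3]{fulton2000}.
\item[(P) Pebody's coupling theorem.] Three decreasing laws on $\{0,\dots,r\}$
whose means sum to $r$ have a coupling with $X_1+X_2+X_3=r$
\citep[Theorem~4]{pebody2018}.
\end{description}

Theorem (P) was proved in connection with the cap set problem. We need it for
any number of laws. This extension is the discrete counterpart of the mixability
theorems of \citet{wangwang2011,wangwang2016}. We claim no novelty for it, and
give a short derivation from (P).

\begin{proposition}[Constant-Sum Coupling]\label{prop:coupling}
Let $K\ge2$. Any $K$ decreasing laws on $\{0,\dots,r\}$ whose means sum to $r$
have a coupling with $X_1+\cdots+X_K=r$.
\end{proposition}

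\begin{proof}
For $K\le3$ use (P), adding a point mass at zero if necessary. Let $K\ge4$, and
let the first two laws have the smallest means, so that these sum to at most
$r/2$. By induction, it suffices to couple these two so that $X_1+X_2$ has a
decreasing law on $\{0,\dots,r\}$.

Let $\U_a$ be the uniform law on $\{0,\dots,a\}$. The two laws are mixtures
$\E\,\U_a$ and $\E\,\U_b$ for a random pair $(a,b)\in\{0,\dots,r\}^2$ with
$\E(a+b)\le r$. Split the law of $(a,b)$ into two parts, either of which may be
empty. The first contains all the mass of $\{a+b>r\}$, together with just enough
of the remaining mass to make the conditional mean of $a+b$ equal to $r$.

On the first part, the conditional laws of $X_1$ and $X_2$ are decreasing and
their means sum to $r/2$. Applying (P) with $\U_r$ as the third law gives
$X_1+X_2\sim\U_r$. On the second part $a+b\le r$. Conditionally on $(a,b)$,
applying (P) to $\U_a,\U_b,\U_{a+b}$ gives $X_1+X_2\sim\U_{a+b}$. A mixture of
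these uniform laws is decreasing.
\end{proof}

The next proof uses a standard rank-balancing step from the theory of fusion
frames \citep[see][]{blr2015}.

\begin{proposition}[Convexity of Attainable Spectra]\label{prop:convex}
Fix $M$, $K$ and $r$. The ordered spectra of the sums of $K$ projections on
$\R^M$ with total rank $r$ form a convex set.
\end{proposition}

\begin{proof}
If $\rank P_i\ge\rank P_j+2$, the range of $P_i$ contains a unit vector
$e\in\ker P_j$. Moving $ee^\top$ from $P_i$ to $P_j$ gives two projections with
the same sum, and decreases the sum of the squared ranks. Every sum therefore
has a representation with ranks $r_1\ge\cdots\ge r_K\ge r_1-1$. These ranks
depend only on $r$ and $K$.

Take two sums represented in this way, with partial sums $T_j$ and $T_j'$. For
$t\in[0,1]$ put $\nu^j=t\lambda(T_j)+(1-t)\lambda(T_j')$, with $\nu^0=0$. By
(H), some symmetric matrix with spectrum $\nu^{j-1}$ and some projection of rank
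$r_j$ have a sum with spectrum $\nu^j$. By orthogonal conjugation, the first
matrix can be any symmetric matrix with spectrum $\nu^{j-1}$. Choosing the
projections one after another gives a sum with spectrum $\nu^K$.
\end{proof}

\subsection{Unequal Weights}

Let $S=\sum_{i=1}^Kv_iP_i$ with $v_i\ge0$ and $r_i=\rank P_i$. Weyl's
inequalities give, for every $i$ with $r_i\ge1$ and every
$\cI\subseteq\{1,\dots,K\}$,
\begin{equation}\label{eq:weyl}
\lambda_{r_i}(S)\ge v_i,
\qquad
\lambda_{1+\sum_{i\in\cI}r_i}(S)\le\sum_{i\notin\cI}v_i .
\end{equation}
Our lower bounds for unequal weights come from these constraints.

The upper bounds use a classical two-dimensional step
\citep[see, e.g.,][]{knz2009}. If $a\ge v\ge b\ge0$, there is a unit vector $e$
such that $\diag(a,b)-vee^\top$ has eigenvalues $a+b-v$ and $0$. Indeed, its
determinant is nonnegative at $e=(1,0)$ and nonpositive at $e=(0,1)$.

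Applying this step to several disjoint pairs of eigenvalues, with a common $v$,
subtracts $v$ times a \emph{single} projection. We call this \emph{peeling at
level $v$}. In each pair the smaller eigenvalue becomes zero and the larger one
decreases by at most $v$. All other eigenvalues are unchanged.

The next construction is a variant of the spectral tetris of
\citet{casazza2011}.

\begin{proposition}[Flat Spectra]\label{prop:flat}
Let $0<\eta\le1/2$ and $0<b\le1-\eta$. If the nonzero eigenvalues of $S$ lie in
$[\eta b,b]$, then $\kappa(S)$ is bounded by a constant depending only on
$\eta$.
\end{proposition}

\begin{proof}
Restrict $S$ to its range and multiply it by $(1-\eta)/b\ge1$. By
\eqref{eq:rules}, it suffices to treat $S=\diag(a_1,\dots,a_D)$ with all
$a_k\in[\eta/2,1-\eta/2]$.

Let $N=\lceil10/\eta\rceil$, and let $x_k$ be the fractional part of
$N(a_1+\cdots+a_k)$, with $x_0=0$. Then $Na_k=j_k+x_k-x_{k-1}$ for an integer
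$j_k\in[5,N-5]$. For $1\le k<D$, place the block $\diag(1+x_k,1-x_k)$ on the
coordinates $k,k+1$. This block is the sum of the projections onto the two
vectors $(\sqrt{1+x_k},\pm\sqrt{1-x_k})$. Blocks whose indices have the same
parity are disjoint, so all the blocks together form a sum of four projections.

Subtract this sum from $NS$, and also subtract $x_D$ times the projection onto
the last coordinate. What remains is diagonal, with integer entries between
$j_k-2$ and $j_k$. It is therefore a sum of $N-5$ projections. Hence
$\kappa(S)\le N+1$.
\end{proof}

Repeated halving of the rank, used in part (b) below, is the natural route to
bounds of Choi--Wu type.

\begin{proposition}[Spectra Bounded Away from One]\label{prop:low}
Let $0\preceq A\preceq\frac45I$ have rank $D\ge1$. Then
\[
\textnormal{(a)}\quad\kappa(A)\le C\,L(A),
\qquad\qquad
\textnormal{(b)}\quad\kappa(A)\le\log_2\frac{D}{\Lambda(A)}+C .
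\]
\end{proposition}

\begin{proof}
Write $a_k=\lambda_k(A)$.

(a) Put $k_1=1$. Given $k_j$, put $\tau_j=a_{k_j}$, and let $k_{j+1}$ be the
smallest $k\le D$ with $k\ge2k_j$ and $a_k\le\tau_j/2$. This produces
$J\le L(A)$ indices. Set $k_{J+1}=D+1$ and $v_j=\tau_j/20$. Call an index $k$ of
the segment $[k_j,k_{j+1})$ \emph{small} if $a_k<v_j$. Such an index satisfies
$k_j<k<2k_j$, so the segment has fewer than $k_j$ small indices.

For $j=J,J-1,\dots,1$, pair the small indices of segment $j$ with distinct
indices in $\{1,\dots,k_j\}$ and peel at level $v_j$. Eigenvalues keep their
original indices throughout. An index $k$ serves as the larger partner only at
stages with $k_j\ge k$. These stages have $\tau_j\le a_k$, and they precede any
stage at which $k$ is set to zero. Its total loss as a larger partner is thus at
most $a_k/10$. At stage $j$ the larger partners are therefore at least
$0.9\tau_j\ge v_j$ and the smaller ones are at most $v_j$, so every peeling is
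legitimate.

We obtain $A=\sum_jv_jQ_j+G$ with projections $Q_j$ and
$V:=\sum_jv_j\le a_1/10\le0.08$. Apart from its kernel, $G$ is a direct sum of
$J$ blocks, the $j$th with spectrum in $[\tau_j/25,\tau_j]$. Since
$\tau_j/(1-V)<0.9$, Proposition~\ref{prop:flat} applies with $\eta=1/25$ to each
block of $G/(1-V)$. Now \eqref{eq:rules} gives $\kappa(A)\le CJ$.

(b) Choose $k$ with $ka_k=\Lambda(A)$, and put $\tau=a_k$ and $R_j=20k\,2^j$.
Let $J\ge0$ be the smallest integer with $R_J\ge D$, so that
$J\le\log_2(D/k)$.

For $j=J-1,\dots,0$, we reduce the rank from at most $2R_j$ to at most $R_j$.
To do so, pair the nonzero eigenvalues beyond position $R_j$ with the first
$R_j$, and peel at the level of the current $(R_j+1)$th eigenvalue. The current
matrix is at most $A$, so this level is at most
$a_{R_j+1}\le\Lambda(A)/R_j=2^{-j}\tau/20$. This uses at most $J$ projections,
of total weight at most $\tau/10$. The remainder $A'$ satisfies
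$0\preceq A'\preceq A$, $\rank A'\le20k$ and $\lambda_k(A')\ge0.9\tau$.

Next let $H$ be the smallest integer with $u:=\frac452^{-H}\le\tau/20$, so that
$H\le\log_2(1/\tau)+5$. Write each eigenvalue $x>u$ of $A'$ as $x=uq+x'$, with
$x'\in(u,2u]$ and an integer $0\le q<2^H$. Leave the other eigenvalues
unchanged. The binary digits of the integers $q$ define projections $Q_i$ with
\[
A'=\sum_{i=0}^{H-1}2^iu\,Q_i+A'' .
\]
Here $A''\succeq0$ has norm at most $2u$, rank at most $20k$, and at least $k$
eigenvalues above $u$. The second index of any chain for $A''$ exceeds $k$, so
$L(A'')\le6$. Part (a) gives $\kappa(A''/(2.5u))\le C$.

The total weight used is at most $\tau/10+4/5+2.5u\le0.98$. By
\eqref{eq:rules}, $\kappa(A)\le J+H+C\le\log_2(D/(k\tau))+C$.
\end{proof}

% ============================================================
\section{Main Theorems: When a Few Fits Replace Many}
\label{sec:main}

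\subsection{Compression to a Uniform Average}

\begin{theorem}[Exact Uniform Compression]\label{thm:uniform}
Assume \textnormal{(A1)--(A2)}. The ensemble $\hat f_w$ is a uniform average of
$K$ fits if and only if
\[
K\bar m\in\mathbb{Z}\qquad\text{and}\qquad K\bar m\ge M .
\]
For every integer $K\ge M/\bar m$, some uniform average of $K$ projections is
within $1/M$ of $S_w$ in operator norm.
\end{theorem}

\begin{proof}
If $KS_w=P_1+\cdots+P_K$ on $\R^M$, then $K\bar m=\sum_i\rank P_i$. This is an
integer, and it is at least $\rank S_w=M$.

Conversely, let $r=K\bar m\ge M$ be an integer. Since $\bar m\le M/2$, we have
$K\ge2$. Regard $w$ as a decreasing law on $\{0,\dots,r\}$. By
Proposition~\ref{prop:coupling}, there are random indices $X_1,\dots,X_K$, each
with law $w$, whose sum is always $r$. The random matrix
\[
T=\Pi_{X_1}+\cdots+\Pi_{X_K}
\]
is a sum of $K$ projections of total rank $r$. It is diagonal with decreasing
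entries, so
\[
\lambda_k(T)=\#\{i:X_i\ge k\},\qquad \E\,\lambda_k(T)=Ks_k .
\]
By Proposition~\ref{prop:convex}, some sum of $K$ projections has spectrum
$(Ks_1,\dots,Ks_M)$. An orthogonal conjugation turns this sum into $KS_w$.

For the last claim, define $t$ by $(1-t)K\bar m=\lfloor K\bar m\rfloor$, so that
$0\le t<1/M$. The weights $(1-t)w+t(1,0,\dots,0)$ satisfy (A2) and the two
conditions. Their hat matrix on $\R^M$ is $(1-t)S_w$.
\end{proof}

\subsection{Compression with Unequal Weights}

\begin{theorem}[Size of a Monotone Ensemble]\label{thm:weighted}
Under \textnormal{(A1)--(A2)},
\[
\tfrac14L(S_w)\le\kappa(S_w)\le C\,L(S_w),
\qquad\text{and}\qquad
\kappa(S_w)\le\log_2\frac{M}{\Lambda(S_w)}+C .
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $S_w=\sum_{i=1}^Kv_iP_i$, with ranks $r_i$. Take a chain
$k_1<\cdots<k_L$ and put $\tau_j=s_{k_j}$. Define
\[
c_{ij}=
\begin{cases}
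r_i/k_j,&v_i>\tau_j,\\
v_i/\tau_j,&v_i\le\tau_j .
\end{cases}
\]
The first inequality in \eqref{eq:weyl} shows that $c_{ij}\le1$. For fixed $i$,
successive terms of either kind change monotonically by a factor of at least
two. Hence $\sum_jc_{ij}\le4$.

For fixed $j$, apply the second inequality in \eqref{eq:weyl} with
$\cI=\{i:v_i>\tau_j\}$. Either $\sum_{i\in\cI}r_i\ge k_j$, or
$\sum_{i\notin\cI}v_i\ge\tau_j$. In both cases $\sum_ic_{ij}\ge1$. Summing over
$j$ gives $L\le4K$.

\emph{Upper bounds.} Let $q$ be the number of eigenvalues above $4/5$. If $q=0$,
apply Proposition~\ref{prop:low}. Otherwise $w_0+\cdots+w_{q-1}=1-s_q<1/5$, and
(A2) gives $w_m<1/(5q)$ for $m\ge q$. The sequence $s_q,\dots,s_M,0$ thus
descends in steps smaller than $1/(5q)$. It follows that at least $2q$
eigenvalues lie in $(3/10,7/10]$.

Pair $q$ of these with the $q$ largest eigenvalues. Write $S_w=B\oplus A$, where
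$B$ contains the $2q$ paired eigenvalues. In $I-B$, each pair has one member in
$[3/10,7/10)$ and one in $(0,1/5)$. Peeling at level $1/5$ gives
$I-B=\frac15Q+\frac45B'$, where $Q$ is a projection and the nonzero eigenvalues
of $B'$ lie in $[1/8,7/8]$. By Proposition~\ref{prop:flat} and \eqref{eq:rules},
\[
\kappa(S_w)\le\kappa(B)+\kappa(A)\le C+\kappa(A).
\]

Proposition~\ref{prop:low} applies to $A$, and it remains to compare $A$ with
$S_w$. The eigenvalues $a_k$ of $A$ satisfy $a_q>3/10$ and $a_k\ge s_{k+2q}$,
with equality whenever $a_k\le3/10$.

In a chain for $A$, every $j\ge3$ has $a_{k_j}\le1/5$, and hence $k_j>q$. Then
$k_{j+2}+2q\ge2(k_j+2q)$, so the indices $k_j+2q$ for $j=3,5,7,\dots$ form a
chain for $S_w$. Thus $L(A)\le2L(S_w)+2$.

Finally, $ks_k\le3q\le10qa_q$ for $k\le3q$, and $ks_k\le3(k-2q)a_{k-2q}$ for
$k>3q$. Thus $\Lambda(A)\ge\Lambda(S_w)/10$. Both upper bounds follow.
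\end{proof}

\subsection{Interpretation}

With equal weights, the number of fits depends on a monotone law only through
its mean. With unequal weights, it is governed by the number of times that the
index doubles \emph{and} the shrinkage factor halves.

Monotonicity cannot be dropped from Theorem~\ref{thm:uniform}. Two projections
split simultaneously into blocks of size at most two \citep{halmos1969}. The
spectrum of $vP_1+(1-v)P_2$ is therefore symmetric about $1/2$, apart from the
values $0$, $v$, $1-v$ and $1$. The weights $(0.2,0.4,0.1,0.3)$ have
$2\bar m=M=3$, but their spectrum $(0.8,0.4,0.3)$ is not that of an average of
two projections.

% ============================================================
\section{Consequences for Minimax Estimation, and Outlook}
\label{sec:pinsker}

\subsection{Setting}

We observe $y_k=\theta_k+\eps\xi_k$ for $k\ge1$, with independent standard
normal $\xi_k$, and estimate $\theta$ under squared $\ell_2$ loss over
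\[
\Theta=\Big\{\theta:\sum_kb_k^2\theta_k^2\le Q\Big\},
\qquad 0<b_1\le b_2\le\cdots,\qquad b_k\sim ck^\alpha ,
\]
where $Q,c,\alpha>0$. A Sobolev ball of smoothness $t$ on the $d$-dimensional
torus has $\alpha=t/d$.

Let $\mu>0$ solve $\eps^2\sum_kb_k(1-\mu b_k)_+=\mu Q$, and put
$p_k=(1-\mu b_k)_+$. The theorem of \citet{pinsker1980} states that, as
$\eps\to0$, the minimax risk over all estimators is $(1+o(1))R_\eps$, where
\[
R_\eps=\eps^2\sum_kp_k=Q\mu^2+\eps^2\sum_kp_k^2 .
\]
Let $D$ be the number of positive $p_k$. Then $D\to\infty$, and
$\mu b_D<1\le\mu b_{D+1}$ gives
\begin{equation}\label{eq:profile}
\mu cD^\alpha\to1,\qquad
p_{\lceil xD\rceil}\to1-x^\alpha\quad(0<x<1),\qquad
R_\eps\sim\frac{\alpha}{1+\alpha}\,\eps^2D .
\end{equation}

An ensemble of $K$ fits is an estimator $Ay$, where $A=\sum_{i=1}^Kv_iP_i$ is a
nonrandom convex combination of finite-rank projections. The weights and
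projections may depend on $\eps$ and $\Theta$, while $K$ stays fixed as
$\eps\to0$. The ensemble \emph{attains Pinsker's constant} if its maximal risk
over $\Theta$ is $(1+o(1))R_\eps$.

\subsection{The Number of Fits Needed for Exact Minimaxity}

\begin{theorem}[Thresholds for Pinsker's Constant]\label{thm:pinsker}
Let $\gamma=\max(\alpha,1/\alpha)$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item A uniform average of $K$ fits can attain Pinsker's constant if and only if
$K\ge1+\gamma$.
\item The smallest number $K^\star$ of fits that can attain it with arbitrary
convex weights satisfies
\[
\log_2(1+\gamma)\le K^\star\le\log_2(1+\gamma)+C .
\]
\item No fixed number of commuting projections attains it. In particular, no
fixed number of nested fits does.
\end{enumerate}
\end{theorem}

The impossibility proofs apply along every sequence $\eps\to0$. Below the
thresholds, the ratio of the maximal risk to $R_\eps$ thus has lower limit
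strictly greater than one.

\subsection{Proof of Attainability}

Let $N$ be the odd member of $\{D,D+1\}$, and put $M=N-1$. For $\beta>0$ define
\[
w_m=\frac{(m+1)^\beta-m^\beta}{N^\beta}\quad(0\le m\le M),
\qquad\text{so that}\qquad s_k=1-(k/N)^\beta .
\]
These weights decrease if $\beta\le1$ and increase if $\beta\ge1$. Let $V_m$ be
spanned by the first $k_0+m$ coordinates, where $k_0=\lfloor\sqrt D\rfloor$.

\emph{This nested ensemble attains Pinsker's constant whenever
$\beta=\alpha+O(1/N)$.} Its shrinkage factors are $\ell_k=1$ for $k\le k_0$, and
$\ell_k=(1-((k-k_0)/N)^\beta)_+$ for $k>k_0$. Uniformly in $k>k_0$,
\[
1-\ell_k\le\min\{1,(k/N)^\beta\}\le N^{|\beta-\alpha|}(k/N)^\alpha
=(1+o(1))\,\mu b_k .
\]
The squared bias is thus at most $(1+o(1))Q\mu^2$ on $\Theta$. Both
$\sum_k\ell_k^2$ and $\sum_kp_k^2$ are asymptotic to
$D\int_0^1(1-x^\alpha)^2dx$, so the variance is $(1+o(1))\eps^2\sum_kp_k^2$.
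This proves the claim. It remains to compress the ensemble.

\emph{Uniform weights.} Let $K\ge1+\gamma$. Since $w$ is the law of
$\lfloor NZ^{1/\beta}\rfloor$ for $Z$ uniform on $(0,1)$, the mean $\bar m$ is
continuous in $\beta$ and lies within $1$ of $N\beta/(1+\beta)$. If $\alpha=1$,
take $\beta=1$, so that $\bar m=M/2$ is an integer. Otherwise, for small $\eps$,
the intermediate value theorem gives $\beta=\alpha+O(1/N)$, on the same side of
$1$ as $\alpha$, with
\[
\bar m=\Big\lceil\frac{N\alpha}{1+\alpha}\Big\rceil\quad\text{if }\alpha<1,
\qquad\qquad
M-\bar m=\Big\lceil\frac{N}{1+\alpha}\Big\rceil\quad\text{if }\alpha>1 .
\]
In each case the decreasing arrangement of $w$ has an integer mean that is at
least $M/(1+\gamma)\ge M/K$. By Theorem~\ref{thm:uniform}, the ensemble is a
uniform average of $K$ fits.

\emph{Unequal weights.} Take $\beta=\alpha$. For the decreasing arrangement of
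$w$, the ratio $\Lambda/M$ tends to $\max_{0\le x\le1}x(1-x^\alpha)$ if
$\alpha\le1$, and to $\max_{0\le x\le1}x(1-x)^\alpha$ if $\alpha>1$. Taking
$x=1/2$ and $x=1/(2\alpha)$ respectively shows that the limit is at least
$1/(4\gamma)$. Theorem~\ref{thm:weighted} gives $K^\star\le\log_2\gamma+C$.
\qed

\subsection{Proof of Impossibility}

Suppose that $A=\sum_{i=1}^Kv_iP_i$ attains Pinsker's constant along a sequence
$\eps\to0$.

\emph{Step 1: $A$ is close to Pinsker's filter.} Give the coordinates of
$\theta$ independent random signs and the squared magnitudes
$\theta_k^2=\eps^2p_k/(1-p_k)$. The definition of $\mu$ gives
$\sum_kb_k^2\theta_k^2=Q$. With $e_k$ the coordinate vectors, the average risk
is
\[
\sum_k\big(\theta_k^2\|e_k-Ae_k\|^2+\eps^2\|Ae_k\|^2\big)
=R_\eps+\sum_k(\theta_k^2+\eps^2)\,\|Ae_k-p_ke_k\|^2 .
\]
By \eqref{eq:profile}, the Hilbert--Schmidt distance
$\delta=\|A-\diag(p)\|_\HS$ is therefore $o(\sqrt D)$. In particular
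$\|A\|_\HS=O(\sqrt D)$.

By the Hoffman--Wielandt inequality, the functions
$x\mapsto\lambda_{\lceil xD\rceil}(A)$ converge to $1-x^\alpha$ in $L^2(0,1)$.
They are monotone and the limit is continuous, so they also converge at every
$x\in(0,1)$. If the $P_i$ commute, then $A$ has at most $2^K$ distinct
eigenvalues, which is incompatible with this limit. This proves (iii).

\emph{Step 2: reduction to $\R^D$.} Let $E$ project onto the first $D$
coordinates, and put $F=I-E$. Let $P_i'$ be the projection onto the range of
$EP_iE$. We have $0\preceq P_i'-EP_iE\preceq I$ and $\rank P_i'\le\rank P_i$, so
\[
\|P_i'-EP_iE\|_\HS^2\le\tr(P_i'-EP_iE)\le\tr(FP_iF)
\le\sqrt{\rank P_i}\;\|FP_iF\|_\HS .
\]
Since $0\preceq v_iP_i\preceq A$, we also have
$v_i\sqrt{\rank P_i}\le\|A\|_\HS$ and $v_i\|FP_iF\|_\HS\le\|FAF\|_\HS\le\delta$.
The matrix $A'=\sum_iv_iP_i'$, which acts on $\R^D$, thus satisfies
\[
\|A'-\diag(p)\|_\HS\le\delta+K\big(\delta\|A\|_\HS\big)^{1/2}=o(\sqrt D).
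\]
As in Step 1, for every $0<x<1$,
\begin{equation}\label{eq:limit}
\lambda_{\lceil xD\rceil}(A')\to1-x^\alpha,
\qquad
\lambda_{\lceil xD\rceil}(I_D-A')\to(1-x)^\alpha .
\end{equation}

\emph{Step 3: uniform weights.} If all $v_i=1/K$, then $KA'$ and $K(I_D-A')$ are
sums of projections, so their traces are at least their ranks. By
\eqref{eq:limit}, both ranks are asymptotic to $D$, while the traces are
asymptotic to $KD\alpha/(1+\alpha)$ and $KD/(1+\alpha)$. Hence $K\ge1+\gamma$,
which completes (i).

\emph{Step 4: arbitrary weights.} If $\alpha\ge1$, consider
$I_D-A'=\sum_iv_i(I_D-P_i')$ and $g(x)=(1-x)_+^\alpha$. If $\alpha<1$, consider
$A'$ and $g(x)=(1-x^\alpha)_+$. Along a subsequence, the ranks of the $K$
projections divided by $D$ converge to numbers $x_i\in[0,1]$, and the weights
converge to numbers $z_i\in[0,1]$. By \eqref{eq:weyl}, \eqref{eq:limit} and the
continuity of $g$,
\[
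z_i\le g(x_i),\qquad
g\Big(\sum_{i\in\cI}x_i\Big)\le\sum_{i\notin\cI}z_i\quad\text{for all }\cI .
\]
When $\alpha<1$, invert $g$ and exchange the names of $x_i$ and $z_i$. In both
cases we arrive at
\begin{equation}\label{eq:system}
z_i\le(1-x_i)^\gamma,\qquad
\Big(1-\sum_{i\in\cI}x_i\Big)_+^\gamma\le\sum_{i\notin\cI}z_i
\quad\text{for all }\cI .
\end{equation}

Order the indices so that $z_1\ge\cdots\ge z_K$, and put
$\sigma_j=x_1+\cdots+x_j$, with $\sigma_0=0$. Suppose that $\sigma_j<1$. Then
\eqref{eq:system} gives $\sum_{i>j}z_i\ge(1-\sigma_j)^\gamma>0$. Hence $j<K$,
and some $1\le l\le K-j$ has $z_{j+l}\ge2^{-l}(1-\sigma_j)^\gamma$. For
$j<i\le j+l$ it follows that
\[
1-x_i\ge z_i^{1/\gamma}\ge2^{-l/\gamma}(1-\sigma_j),
\qquad\text{so}\qquad
x_i\le\sigma_j+\frac{l\ln2}{\gamma}.
\]
For all integers $l\ge1$ we have $l+1\le2^l$ and $1+l^2\ln2\le2^l$. Therefore
\[
1+\gamma\sigma_{j+l}\le(l+1)\gamma\sigma_j+1+l^2\ln2\le2^l(1+\gamma\sigma_j).
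\]
Start at $j=0$ and repeat until $\sigma_j\ge1$. At that point
$1+\gamma\le1+\gamma\sigma_j\le2^j\le2^K$, which completes (ii). \qed

\subsection{Outlook}

These results concern representation and risk. They do not promise faster
computation, since a nested ensemble can already be evaluated from one
orthogonalization. The new subspaces mix low and high frequencies, as in
\eqref{eq:fejer}, and in Theorem~\ref{thm:pinsker} they depend on the ellipsoid.
The proof of Theorem~\ref{thm:weighted} is constructive, whereas
Theorem~\ref{thm:uniform} obtains its subspaces from (H). We have not given
explicit subspaces for general monotone weights in that theorem, and we have not
determined the additive constant in Theorem~\ref{thm:pinsker}(ii).

% ============================================================
\section{Illustrations: The Standard Weighting Families}
\label{sec:examples}

\subsection{Ces\`aro Weights}

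For an integer $j\ge1$, take $w_m\propto\binom{M-m+j-1}{j-1}$. This is the law
of the first part of a uniformly chosen composition of $M$ into $j+1$
nonnegative parts, so $\bar m=M/(j+1)$. By Theorem~\ref{thm:uniform}, the
Ces\`aro mean of order $j$ is a uniform average of $j+1$ fits, and of no fewer,
for every $M$. The case $j=1$ is the example of the introduction. Linearly
decreasing weights correspond to $j=2$ and need three fits.

\subsection{Heavy-Tailed and Geometric Weights}

The table gives orders of magnitude as $M\to\infty$, with the parameter of the
law fixed and the weights in decreasing order.

\begin{center}
\begin{tabular}{lcc}
\toprule
Weighting law & Uniform threshold $M/\bar m$ & Size $\kappa(S_w)$\\
\midrule
$w_m\propto(m+1)^{-a}$, $0\le a<1$ & $1$ & $1$\\
$w_m\propto(m+1)^{-1}$ (Zipf) & $\log M$ & $\log\log M$\\
$w_m\propto(m+1)^{-a}$, $1<a<2$ & $M^{a-1}$ & $\log M$\\
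$w_m\propto(m+1)^{-2}$ & $M/\log M$ & $\log M$\\
$w_m\propto(m+1)^{-a}$, $a>2$ & $M$ & $\log M$\\
Geometric or Fibonacci & $M$ & $\log M$\\
\bottomrule
\end{tabular}
\end{center}

The middle column follows by summation. For the last column, note that at most
one index of a chain exceeds $M/2$. For $k\le M/2$, the factor $s_k$ has order
$1$ if $a<1$, order $\log(M/k)/\log M$ if $a=1$, and order $k^{1-a}$ if $a>1$.
It decays exponentially for geometric and Fibonacci weights. These estimates
give the order of $L(S_w)$, and Theorem~\ref{thm:weighted} applies.

\subsection{Sobolev Classes}

In one dimension, two equally weighted fits attain Pinsker's constant for
smoothness one. Three attain it for smoothness two, the class associated with
cubic smoothing splines.

In the second case two fits fail with any weights. By the symmetry noted in
Section~\ref{sec:main}, a strictly decreasing limiting spectrum of two fits must
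have mean $1/2$. The profile $1-x^\alpha$ has mean $1/2$ only when $\alpha=1$.

% ============================================================
\section{Conclusion}

Up to an error of $1/M$ in its hat matrix, every monotonically weighted ensemble
of nested least squares fits is a uniform average over another dictionary. Once
the subspaces may be chosen, unequal weights are therefore not needed for
asymptotic minimaxity over Sobolev classes. Their benefit is a smaller ensemble:
Pinsker's constant requires exactly $\lceil1+\gamma\rceil$ fits with equal
weights, and $\log_2(1+\gamma)+O(1)$ with unequal ones.

\begin{thebibliography}{99}

\bibitem[Bownik et~al.(2015)]{blr2015}
M.~Bownik, K.~Luoto and E.~Richmond.
A combinatorial characterization of tight fusion frames.
\emph{Pacific Journal of Mathematics}, 275, 2015.

\bibitem[Casazza et~al.(2011)]{casazza2011}
P.~G. Casazza, M.~Fickus, D.~G. Mixon, Y.~Wang and Z.~Zhou.
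Constructing tight fusion frames.
\emph{Applied and Computational Harmonic Analysis}, 30, 2011.

\bibitem[Choi and Wu(1990)]{choiwu1990}
M.-D. Choi and P.~Y. Wu.
Convex combinations of projections.
\emph{Linear Algebra and its Applications}, 136, 1990.

\bibitem[Cui and Yang(2026)]{cuiyang2026}
B.~Cui and Y.~Yang.
Non-nested least-squares model averaging: oracle improvement and adaptive
candidate model construction. arXiv:2611.40981, 2026.

\bibitem[Fillmore(1969)]{fillmore1969}
P.~A. Fillmore.
On sums of projections.
\emph{Journal of Functional Analysis}, 4, 1969.

\bibitem[Fokou\'e(2025)]{fokoue2025}
E.~Fokou\'e.
A general weighting theory for ensemble learning: beyond variance reduction via
spectral and geometric structure. arXiv preprint, December 2025.

\bibitem[Fulton(2000)]{fulton2000}
W.~Fulton.
Eigenvalues, invariant factors, highest weights, and Schubert calculus.
\emph{Bulletin of the American Mathematical Society}, 37, 2000.
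arXiv:math/9908012.

\bibitem[Halmos(1969)]{halmos1969}
P.~R. Halmos.
Two subspaces.
\emph{Transactions of the American Mathematical Society}, 144, 1969.

\bibitem[Hansen(2007)]{hansen2007}
B.~E. Hansen.
Least squares model averaging.
\emph{Econometrica}, 75, 2007.

\bibitem[Kaftal et~al.(2009)]{knz2009}
V.~Kaftal, P.~W. Ng and S.~Zhang.
Strong sums of projections in von Neumann factors.
\emph{Journal of Functional Analysis}, 257, 2009. arXiv:0811.2835.

\bibitem[Klyachko(1998)]{klyachko1998}
A.~A. Klyachko.
Stable bundles, representation theory and Hermitian operators.
\emph{Selecta Mathematica}, 4, 1998.

\bibitem[Knutson and Tao(1999)]{knutsontao1999}
A.~Knutson and T.~Tao.
The honeycomb model of $GL_n(\mathbb{C})$ tensor products I: proof of the
saturation conjecture.
\emph{Journal of the American Mathematical Society}, 12, 1999.

\bibitem[Kruglyak et~al.(2002)]{krs2002}
S.~A. Kruglyak, V.~I. Rabanovich and Yu.~S. Samoilenko.
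On sums of projections.
\emph{Functional Analysis and Its Applications}, 36, 2002.

\bibitem[Pebody(2018)]{pebody2018}
L.~Pebody.
Proof of a conjecture of Kleinberg--Sawin--Speyer.
\emph{Discrete Analysis}, 2018. arXiv:1608.05740.

\bibitem[Peng(2023)]{peng2023}
J.~Peng.
Model averaging: a shrinkage perspective. arXiv:2309.14596, 2023.

\bibitem[Pinsker(1980)]{pinsker1980}
M.~S. Pinsker.
Optimal filtering of square-integrable signals in Gaussian noise.
\emph{Problems of Information Transmission}, 16, 1980.

\bibitem[Wang and Wang(2011)]{wangwang2011}
B.~Wang and R.~Wang.
The complete mixability and convex minimization problems with monotone marginal
densities.
\emph{Journal of Multivariate Analysis}, 102, 2011.

\bibitem[Wang and Wang(2016)]{wangwang2016}
B.~Wang and R.~Wang.
Joint mixability.
\emph{Mathematics of Operations Research}, 41, 2016.

\end{thebibliography}

\end{document}
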